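# Long Products of Large Random Matrices and Their Stability Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the complex eigenvalues of a product of $M$ random $N\times N$ matrices with its Lyapunov exponents. First, suppose that the last factor has polynomially bounded norm and contains an independent, polynomially small complex Gaussian component. Then, with high probability, each eigenvalue modulus agrees with the corresponding singular value up to a power of $N$, for any $M$ and any other invertible factors. Second, we find the local eigenvalue statistics in the bulk for all $M\ge N^{1-c_0}$, where $c_0>0$ is a small absolute constant. The factors are i.i.d. and are either randomly conjugated bounded matrices plus Ginibre noise, or matrices with i.i.d. complex entries having a smooth density, Gaussian tails and the first two Ginibre moments. The limit depends only on $M$ times the gap between neighbouring Lyapunov exponents. It is the Ginibre process for $M\ll N$, a determinantal gas on a cylinder for $M\asymp N$, and an isolated log-normal eigenvalue for $M\gg N$.

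## 1. Introduction

Products of random matrices govern transport in disordered wires, the tangent dynamics of chaotic systems and the stability of large networks. Gudowska-Nowak, Janik, Jurkiewicz and Nowak [1] computed the complex spectrum of such a product when the factors are both large and numerous, and saw it close into a ring. That macroscopic picture is now rigorous [2, 3, 4]. They left open how this spectrum is related to the Lyapunov exponents. Here we answer the question for long products, down to the scale of single eigenvalues.

The scalar case is governed by the central limit theorem. A long product of independent complex numbers typically has a log-normal modulus and a uniform phase. For a product of $N\times N$ matrices,
$$Y_M=A_M\cdots A_1,$$
the modulus has two analogues: the singular values $\sigma_1\ge\dots\ge\sigma_N$ and the eigenvalue moduli $|\lambda_1|\ge\dots\ge|\lambda_N|$. The first define the Lyapunov exponents $\gamma_k=\lim_{M\to\infty}M^{-1}\log\sigma_k$. The numbers $M^{-1}\log\lambda_k$ are the stability exponents. Goldhirsch, Sulem and Orszag [5] conjectured that their real parts generically tend to the $\gamma_k$.

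For fixed $N$ this is known for i.i.d. factors under moment conditions [6, 7], and it can fail for stationary ones [8]. These results give no control as $N\to\infty$. In that limit the finest results concern exactly solvable factors [9, 10]. For Ginibre, truncated unitary and spherical factors, Liu and Wang [10] discovered a transition of the local eigenvalue statistics at $M\asymp N$. Universality of eigenvalue statistics is known for fixed $M$, for instance under four matching moments [11], and without that condition for $M=1$ [12]. At $M\asymp N$ it is known for the top singular values of unitarily invariant products [13]. We know of no earlier proof that the eigenvalue transition is universal.

Write $\Gamma$ for a matrix of independent standard complex Gaussians, of a size given by the context, and put $G=\Gamma/\sqrt N$. Call a random complex matrix *$K$-smooth* if it has a positive density $p$ such that $\log p(X)+K\operatorname{Tr}X^*X$ is convex. An example is $Z+K^{-1/2}\Gamma$ with any independent $Z$.

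**Theorem 1.** *Let $B$ be a deterministic invertible $N\times N$ matrix, let $X$ be $K$-smooth, and let $\Lambda\ge\max(2,N,K)$. With probability at least $1-2/\Lambda-\mathbb P(\|X\|>\Lambda)$, the product $XB$ is diagonalized by a matrix of condition number at most $6\Lambda^5$, and*
$$\max_k\big|\log|\lambda_k(XB)|-\log\sigma_k(XB)\big|\le\log(6\Lambda^5).$$

Taking $X=A_M$ and conditioning on the past, we see that the two sets of finite-time exponents differ by $O(M^{-1}\log\Lambda)$. So noise of size $e^{-o(M)}$ in one bounded factor forces the equality conjectured in [5], in any dimension $N=e^{o(M)}$. Some noise is needed, since swapping the rows of $\operatorname{diag}(2^M,2^{-M})$ produces eigenvalues $\pm1$. The loss $\log N$ is also needed, as $X=G$ with $B$ nearly of rank one shows.

The main result concerns i.i.d. factors of one of two types.

**(I) Isotropic factors.** $A=UDU^*+sG$, where $U$ is an independent Haar unitary, $s>0$ is fixed, and $D$ is any deterministic matrix with norm bounded in $N$. The choice $D=1$ is the complex model of [1] at diffusion time $s^2M$.

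**(II) Independent entries.** The entries of $\sqrt N A$ are independent copies of $\xi$, with $\mathbb E\xi=\mathbb E\xi^2=0$ and $\mathbb E|\xi|^2=1$. The variable $\xi$ has density $e^{-\mathcal V}$ on $\mathbb C$. The function $\mathcal V$ is smooth, has bounded derivatives of each order $\ge2$, and is a bounded perturbation of a uniformly convex function.

Let $\mathcal P_\theta$ be the determinantal process on the cylinder $\mathbb C/2\pi i\mathbb Z$ with kernel $\sum_{j\in\mathbb Z}\phi_j(\zeta)\overline{\phi_j(\zeta')}$, where
$$\phi_j(x+iy)=(2\pi^3\theta)^{-1/4}\,e^{-(x+j\theta/2)^2/\theta}\,e^{-ijy}.$$

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds in models (I) and (II). Fix $\delta>0$ and let $N\to\infty$ with $M\ge N^{1-c_0}$ and $\delta N\le k\le(1-\delta)N$. Put*
$$\theta=2M(\gamma_k-\gamma_{k+1}),\qquad \zeta_i=\log\big(\lambda_i(Y_M)/z_0\big),$$
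*where $z_0$ is deterministic, $|z_0|=e^{M\gamma_k}$, and $\operatorname{Im}\zeta_i\in(-\pi,\pi]$. Then $\theta\asymp M/N$, and the following point processes converge in distribution in the vague topology.*

1. *If $\theta\to0$, then $\{\zeta_i/\sqrt\theta\}$ tends to the Ginibre process, with kernel $\pi^{-1}e^{z\bar w-|z|^2/2-|w|^2/2}$.*
2. *If $\theta\to\theta_\infty\in(0,\infty)$, then $\{\zeta_i\}$ tends to $\mathcal P_{\theta_\infty}$.*
3. *If $\theta\to\infty$, then $\{(\operatorname{Re}\zeta_i/\sqrt\theta,\operatorname{Im}\zeta_i)\}$ tends to a single point. Its coordinates are independent, the first $\mathcal N(0,\frac14)$ and the second uniform.*

*In model (II), with $\psi$ the digamma function and $\kappa_4=\mathbb E|\xi|^4-2$, for every $\epsilon>0$,*
$$\gamma_k=\tfrac12\big(\psi(N-k+1)-\log N\big)-\frac{\kappa_4\,k}{2N^2}+O(N^{-3/2+\epsilon}).\tag{1}$$

Sections 2 and 3 set up the tools, including an exact formula for the eigenvalue correlations of a bi-invariant matrix in terms of its Gram–Schmidt lengths. Section 4 treats two factors. It proves Theorem 1 and shows that, locally, the eigenvalues see the last factor only through a small Schur complement. Sections 5 and 6 pass to arbitrarily many factors and prove that the Gram–Schmidt lengths are asymptotically log-normal. Section 7 shows that the Schur complement has a universal matrix Cauchy law, so that the last factor can be made bi-invariant. Section 8 completes the proof of Theorem 2.

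## 2. Smooth Random Ensembles

We write $H_{[j]}$ for the leading $j\times j$ block of $H$, and $\|\cdot\|_p$ for the $L^p$ norm. An event has *overwhelming probability* if its complement has probability smaller than every power of $1/N$. The notation $x\prec y$ means that for each $\epsilon>0$ we have $|x|\le N^\epsilon y$ with overwhelming probability. Constants $c,C$ may depend on the model and on $\delta$, but the exponents in $N^C$, $\Lambda^C$ and $\eta^{-C}$ are absolute.

Smoothness is preserved by unitary multiplication on either side and by conditioning on an affine subspace. Mixtures of log-convex functions are log-convex, so it is also preserved by adding an independent matrix and by taking submatrices.

Convexity gives $p(X+Z)\ge p(X)\exp(l(Z)-K\operatorname{Tr}Z^*Z)$ with $l$ real-linear. Integrating over $Z$ shows that the conditional density on an affine subspace of complex dimension $d$ is at most $(K/\pi)^d$. The row norms of $X^{-1}$ are the reciprocal distances from each column of $X$ to the span of the others. Hence
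$$\mathbb P(\|X^{-1}\|>y)\le KN^2/y^2.\tag{2}$$

Both models are $CN$-smooth and satisfy $\mathbb P(\|A\|>y)\le e^{-cNy^2}$ for $y\ge C$. They obey a logarithmic Sobolev inequality, by the Bakry–Émery and Holley–Stroock criteria and by [14] for Haar unitaries. By [15], locally Lipschitz functions of the underlying matrices therefore satisfy
$$\|f-\mathbb Ef\|_p\le C\sqrt{p/N}\,\big\|\,\|\nabla f\|_{\rm HS}\big\|_p,\qquad p\ge2.\tag{3}$$

A *frame* is a unitary matrix $V$. Let $v_j$ be its $j$-th column and $V_j$ its first $j$ columns. For $j\le(1-\delta/2)N$ put
$$\mathcal G_j=V_j(V_j^*A^*AV_j)^{-1}V_j^*.$$
For a unit vector $w$, the density bound gives $\mathbb P(\|Aw\|\le y)\le(Cy)^{2N}$. A net with $(C/y)^{2j}$ points then shows that $\|\mathcal G_j\|\le C$ outside an event of probability $e^{-cN}$. Moreover, $\operatorname{Tr}\mathcal G_j$ is a sum of inverse squared distances to subspaces of codimension at least $\delta N/2$, so its moments are polynomial in $N$. Thus $\mathbb E\|\mathcal G_j\|^p\le C_p$.

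The *Gram–Schmidt lengths* $\varrho_j(Y)$ are the diagonal entries of $R$ in the QR decomposition of $Y$. If $AV=V^+R$, then
$$f_j:=\log\varrho_j(AV)=-\tfrac12\log h_j,\qquad h_j=v_j^*\mathcal G_jv_j,\qquad v_j^+=A\mathcal G_jv_j/\sqrt{h_j}.$$
The gradients $\nabla f_j=v_j^+(\mathcal G_jv_j)^*/\sqrt{h_j}$ are mutually orthogonal and have norm at most $\|\mathcal G_j\|^{1/2}$. So for every frame and every set $I$ of such indices,
$$\Big\|\sum_{j\in I}(f_j-\mathbb Ef_j)\Big\|_p\le C_p\sqrt{|I|/N}.\tag{4}$$
Iterating $V\mapsto V^+$ gives a Markov chain of frames, and $\log\varrho_j(Y_MV)=\sum_{t=1}^Mf_j^{(t)}$.

**Lemma 3.** *In both models, for all $M$, all frames $V$ and all $j\le N$,*
$$\Big\|\max_i|\log\varrho_i(Y_MV)-\log\sigma_i(Y_M)|\Big\|_p\le C_p\log N,\qquad \mathbb E\log\varrho_j(Y_MV)=M\gamma_j+O(\log N).$$
*The first bound allows $A_2,\dots,A_M$ to be any invertible matrices independent of $A_1$.*

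*Proof.* Let $\Sigma=\operatorname{diag}(\sigma_j)$ contain the singular values of $A_M\cdots A_2$. Up to a unitary on the left, $Y_MV=\Sigma H$, where $H$ is a rotation of $A_1$. Then
$$\frac{\sigma_j}{\|H_{[j]}^{-1}\|}\le\varrho_j(\Sigma H)\le\sigma_j\|H\|\big(1+\|H\|\,\|H_{[j-1]}^{-1}\|\big).$$
For the lower bound, keep only the first $j$ rows. For the upper bound, use the first $j-1$ columns to cancel the first $j-1$ entries of column $j$. Also $\|H^{-1}\|^{-1}\le\sigma_j(Y_M)/\sigma_j\le\|H\|$, so (2) gives the first claim.

By the Markov property, $\mathbb E\log\varrho_j(Y_{qM}V)=q\,\mathbb E\log\sigma_j(Y_M)+O(q\log N)$. Dividing by $q\to\infty$ and using the first claim gives the second. ∎

## 3. Bi-invariant Random Ensembles

Suppose that $Y$ has a density $p$ invariant under left and right unitary multiplication. The following identity extends Kostlan's description of the Ginibre moduli [16]. It is close in spirit to the relation between singular values and eigenvalues in [17]. For a function $\varphi$ on $\mathbb C\setminus\{0\}$, put
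$$\hat\varphi(\varrho,d)=\frac1{2\pi}\int_0^{2\pi}\varphi(\varrho e^{i\vartheta})\,(\varrho e^{i\vartheta})^d\,d\vartheta.$$

**Proposition 4.** *For bounded $\varphi_1,\dots,\varphi_q$, with both sums over distinct indices,*
$$\mathbb E\sum_{i_1,\dots,i_q}\prod_{a=1}^q\varphi_a(\lambda_{i_a})=\sum_{j_1,\dots,j_q}\mathbb E\det\big[\hat\varphi_a(\varrho_{j_a},j_a-j_b)\big]_{a,b=1}^q.\tag{5}$$

*Proof.* Let $\mathcal F(\lambda)$ be the integral of $p$ over upper triangular matrices with diagonal $\lambda$. It depends only on the moduli $|\lambda_j|$. By the Schur decomposition, the randomly ordered eigenvalues have density proportional to $|\Delta(\lambda)|^2\mathcal F(\lambda)$, where $\Delta=\det[\lambda_j^{N-i}]$. In particular $\mathcal F$ is symmetric.

Let $\omega_j$ be $\varrho_j$ times an independent uniform phase. By the QR decomposition, $\omega$ has density proportional to $\prod_j|\omega_j|^{2(N-j)}\mathcal F(\omega)$.

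For bounded symmetric $\Psi$, expand $\bar\Delta$ in $\int\Psi|\Delta|^2\mathcal F$. All $N!$ terms are equal, and they converge absolutely by Cauchy–Schwarz. This gives
$$\mathbb E\Psi(\lambda)=\mathbb E\,\Psi(\omega)\det[\omega_j^{\,j-i}]_{i,j=1}^N,$$
where the constant is fixed by taking $\Psi=1$. Now take for $\Psi$ the sum on the left of (5), and average over the phases column by column. Each column $j\notin\{j_1,\dots,j_q\}$ becomes the basis vector $e_j$, which leaves (5). ∎

The symmetry of $\mathcal F$ has a second consequence. Let $f=(\log\varrho_j)_j$ and let $\pi_j$ exchange coordinates $j$ and $j+1$. Then
$$\mathbb E\,\Psi(f)=\mathbb E\,\Psi(\pi_jf)\,e^{-2(f_j-f_{j+1})}\tag{6}$$
for every integrable $\Psi(f)$.

### Example: log-normal lengths

Let the indices on the right of (5) run over $\mathbb Z$, and let the $\log\varrho_j$ be independent with laws $\mathcal N(-j\theta/2,\theta/4)$. The expectation passes inside the determinant. Repeated indices may then be allowed, since they produce equal columns.

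With $\zeta=\log\lambda$ we have $\phi_j=c_je^{-j\zeta}e^{-(\operatorname{Re}\zeta)^2/\theta}$ for constants $c_j$. Therefore
$$\mathbb E\hat\varphi(\varrho_j,j-i)=\frac{c_j}{c_i}\int\varphi\,\phi_i\bar\phi_j\,d^2\zeta.$$
The $c_j$ cancel in the determinant. The right side of (5) is thus the integral of $\prod_a\varphi_a$ against the $q$-point function of $\mathcal P_\theta$.

## 4. Product of Two Matrices

The argument below adapts the pseudospectral area method of [18] to the scale-invariant measure $\nu=d^2z/|z|^2$. This removes all dependence on the conditioning of $B$.

*Proof of Theorem 1.* Let $B=V\Sigma W^*$ be a singular value decomposition, with $\Sigma=\operatorname{diag}(\sigma_j)$. Then $XB$ is unitarily equivalent to $H\Sigma$, where $H=W^*XV$. By (2), outside an event of probability $1/\Lambda+\mathbb P(\|X\|>\Lambda)$, we have $\|H\|\le\Lambda$ and $\|H_{[j]}^{-1}\|\le\Lambda^3$ for all $j$.

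Under these bounds, all eigenvalues lie in
$$\mathcal Z=\bigcup_j\{\Lambda^{-8}<|z|/\sigma_j<\Lambda^8\}.$$
Indeed, for $z\notin\mathcal Z$, split the indices according to whether $\sigma_j>|z|$. The leading block of $H-z\Sigma^{-1}$ has an inverse of norm at most $2\Lambda^3$. Its Schur complement is a diagonal matrix with entries of modulus at least $\Lambda^8$, plus a matrix of norm at most $\Lambda+2\Lambda^5$. So it is invertible.

The spectrum is almost surely simple. If $P_i$ are the spectral projections of $H\Sigma$, then
$$(H-z\Sigma^{-1})^{-1}=\sum_i\frac{\Sigma P_i}{\lambda_i-z}.$$
As $y\to\infty$, the set where this matrix has norm above $y$ contains disjoint discs of radii $(1-o(1))\|\Sigma P_i\|/y$ around the $\lambda_i$. Fatou's lemma and (2) give
$$\mathbb E\sum_{\lambda_i\in\mathcal Z}\frac{\|\Sigma P_i\|^2}{|\lambda_i|^2}\le\frac{KN^2\nu(\mathcal Z)}\pi\le32\Lambda^5.$$

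Since $H\Sigma P_i=\lambda_iP_i$, Markov's inequality yields $\sum_i\|P_i\|^2\le32\Lambda^8$ with the stated probability. The matrix $T$ of unit eigenvectors has $\|T\|\le\sqrt N$ and $\|T^{-1}\|_{\rm HS}^2=\sum_i\|P_i\|^2$. Its condition number is therefore at most $6\Lambda^5$. Conjugation by $T$ changes each singular value by at most this factor. ∎

Now split the indices into the blocks $[1,m]$, $(m,n]$ and $(n,N]$. Write $\Sigma=\Sigma_1\oplus\Sigma_2\oplus\Sigma_3$ and
$$S(H)=H_{22}-H_{21}H_{11}^{-1}H_{12}.$$

**Lemma 5.** *Let $H$ be $N^2$-smooth with $\mathbb P(\|H\|>N)\le1/N$. With probability $1-O(1/N)$,*
$$\sum_i\varphi(\lambda_i(H\Sigma))=\sum_i\varphi\big(\lambda_i(S(H)\Sigma_2)\big)+O(N^{-2})$$
*for every $\varphi$ that is 1-Lipschitz in $\log z$ and supported in $N^{100}\sigma_{n+1}\le|z|\le N^{-100}\sigma_m$.*

*Proof.* By (2) we may assume $\|H\|\le N$ and $\|H_{[m]}^{-1}\|,\|H_{[n]}^{-1}\|\le N^3$. Then $S=S(H)$ satisfies $\|S\|\le2N^5$ and $\|S^{-1}\|\le N^3$. Given the other blocks of $H$, the matrix $S$ is $N^2$-smooth. By Theorem 1, we may therefore also assume that $S\Sigma_2$ is diagonalized with condition number $O(N^{25})$. If $\mu_i$ are its eigenvalues, then
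$$(S-z\Sigma_2^{-1})^{-1}=S^{-1}\,S\Sigma_2(S\Sigma_2-z)^{-1}=O(N^{32})$$
outside the discs $|z/\mu_i-1|<N^{-4}$.

Enlarge the annulus by a factor 2 on each side. There, eliminate the third and then the first block of $H-z\Sigma^{-1}$. Both pivots are invertible. What remains is $S-z\Sigma_2^{-1}+\mathcal E(z)$, with $\mathcal E$ holomorphic and $\mathcal E=O(N^{-90})$.

For $0\le u\le1$, the determinant of $S-z\Sigma_2^{-1}+u\mathcal E(z)$ has no zeros outside the discs. So its number of zeros in each component of their union meeting the original annulus is independent of $u$. These components have logarithmic diameter $O(N^{-3})$. ∎

## 5. Products of Many Isotropic Matrices

From now on
$$\eta=N^{-2c_0},\qquad L=\lfloor1/(2\eta)\rfloor,\qquad J=\{j:|j-k|\le3L\}.$$
We also need a bi-invariant *reference factor* $\tilde A$. In model (I) it is $\tilde UA$, with $\tilde U$ an independent Haar unitary. In model (II) it is $G$. Put $\tilde Y=\tilde AY_{M-1}$.

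**Proposition 6.** *In both models, $\gamma_k-\gamma_{k+1}\asymp1/N$, and $\gamma_j-\gamma_{j+1}\sim\gamma_k-\gamma_{k+1}$ uniformly in $j\in J$. Let $M\ge N^{1-c_0}/3$, let $Y$ be $Y_M$ or $\tilde Y$, and let $V$ be an independent frame. Then the variables*
$$y_j=\big(\log\varrho_j(YV)-M\gamma_j\big)/\sqrt\theta,\qquad j\in J,$$
*have uniformly bounded moments of each order. For any distinct $j_1,\dots,j_q\in J$, which may depend on $N$, the $y_{j_a}$ converge to independent $\mathcal N(0,\frac14)$ variables.*

*Proof in model (I).* By conjugation invariance, the vectors $f^{(t)}$ are i.i.d., as in Newman [19]. Lemma 3 gives $\mathbb Ef_j=\gamma_j$. Their law is unchanged when $A$ is replaced by $\tilde A$, so (6) applies.

Put $d=f_j-f_{j+1}$. Taking $\Psi=1$ in (6) gives $\mathbb Ee^{-2d}=1$. The exponential moments of $|d|$ are bounded, by Section 2. Taylor expansion and (4) yield
$$\gamma_j-\gamma_{j+1}=\operatorname{Var}d+O(N^{-3/2})=O(1/N).\tag{7}$$

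Next apply (6) to products $(f_a-\gamma_k)(f_b-\gamma_k)$ with $a,b\in J$. Each adjacent transposition changes the expectation by $O(N^{-3/2})$. So, up to $O(LN^{-3/2})$, all variances in $J$ equal one number $v$ and all covariances equal one number $v'$. Applying (4) with $I=J$ forces
$$v'=O\big(1/(LN)+LN^{-3/2}\big)=o(1/N).$$

To bound $v$ below, condition on everything except column $j$ of $G$. Then $e^{2f_j}$ is the squared norm of a shifted Gaussian vector with $N-j+1$ coordinates of variance $s^2/N$. Its variance is at least $c/N$, and a Taylor expansion gives $v\ge c/N$.

Thus $\gamma_j-\gamma_{j+1}\sim2v\asymp1/N$ and $Mv\sim\theta/4$. The remaining claims follow from (4), Burkholder's inequality and Lyapunov's central limit theorem. ∎

## 6. Products of Many Matrices with Independent Entries

Here the increments depend on the current frame, and their means are needed to accuracy $o(1/N)$. We use the standard cumulant expansion; see [20].

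Let $X$ have i.i.d. entries $\xi/\sqrt N$. Assume that $\xi$ obeys a logarithmic Sobolev inequality with bounded constant. Assume also that it has the first two moments of a standard complex Gaussian, up to errors smaller than every power of $1/N$. Put $X^u=uX+\sqrt{1-u^2}\,G$.

Let $f$ be smooth, with derivatives polynomially bounded in $N$ and $\|X\|$. Denote by $f^{[q]}_{ab}$ the term of degree $q$ in the Taylor expansion of $x\mapsto f(X^u+xe_ae_b^*)$. Let $\kappa[\cdot]$ replace each monomial in $x,\bar x$ by the corresponding cumulant of $\xi,\bar\xi$. Then
$$\frac d{du}\mathbb Ef(X^u)=\sum_{q=3}^{p-1}qu^{q-1}N^{-q/2}\sum_{a,b}\mathbb E\,\kappa\big[f^{[q]}_{ab}\big]+O\Big(N^{-p/2}\sum_{a,b}\mathbb E\sup|\partial_{ab}^pf|\Big),\tag{8}$$
up to a superpolynomially small error. The supremum is over changes of the entry $ab$ by at most $N^{-1/2+\epsilon}$.

A *word* $\mathcal W(X)$ is a product of boundedly many factors of the following kinds:

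- $X$, an independent Ginibre matrix, or their adjoints;
- deterministic contractions;
- $\mathcal G=V_j(V_j^*X^*PXV_j+r)^{-1}V_j^*$, where $V$ and the orthogonal projection $P$ are deterministic and $r\ge N^{-10}$.

**Lemma 7.** *Suppose $\|\mathcal G(X^u)\|\le\Lambda$ with overwhelming probability, uniformly in $u$, where $1\le\Lambda\le N^{1/10}$. Then, uniformly in $u$ and in deterministic unit vectors $w,w'$,*
$$w^*\mathcal W(X^u)w'-\mathbb E\,w^*\mathcal W(G)w'\prec\Lambda^CN^{-1/2}.$$

*Proof.* The fluctuation is bounded by (3). For the mean, use (8) with $p=3$. Each term of a third derivative is
$$\prec\Lambda^C(|\tilde w_a|+|\tilde w_b|)(|\tilde w'_a|+|\tilde w'_b|),$$
where $\tilde w,\tilde w'$ are words applied to $w,w'$. Taking the supremum changes these vectors by $O_\prec(\Lambda^CN^{-1/2+\epsilon})$. By Cauchy–Schwarz, the sum over $a,b$ is $\prec\Lambda^CN^{1+2\epsilon}$, and $\epsilon$ is arbitrary. ∎

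In the rest of this section, $j\le(1-\delta/2)N$ and $\alpha=j/N$. For $A=G$, the variables $Ne^{2f_j}$ are independent and gamma distributed with shape $N-j+1$. Hence $f_j$ has mean $g_j=\frac12(\psi(N-j+1)-\log N)$ and variance $\frac1{4(N-j)}+O(N^{-2})$.

Call a random frame *flat* if $(V_jV_j^*)_{bb}-\alpha\prec N^{-1/2}$ and $w^*v_j\prec N^{-1/2}$, uniformly in $j$, $b$ and deterministic unit vectors $w$.

**Lemma 8.** *In model (II), let $V$ be a frame independent of $A$. Then $V^+$ is flat and $f_j-g_j\prec N^{-1/2}$. If $V$ is flat, then*
$$\mathbb E[f_j\mid V]=g_j-\frac{\kappa_4\alpha}{2N}+O_\prec(N^{-3/2}),\qquad \operatorname{Cov}(f_i,f_j\mid V)=\frac{\delta_{ij}}{4(N-j)}+O_\prec(N^{-3/2}).$$

*Proof.* Regularize $\mathcal G=\mathcal G_j$ with $r=N^{-10}$. The bounds of Section 2 hold for all $X^u$. So this change is negligible, and Lemma 7 applies with $\Lambda=C$. Write $v=v_j$ and $h=h_j$. The Gaussian means of $\mathcal G$, $\mathcal G^2$, $X\mathcal GX^*$ and $X\mathcal G$ are, up to $O(1/N)$,
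$$\frac{V_jV_j^*}{1-\alpha},\qquad\frac{V_jV_j^*}{(1-\alpha)^3},\qquad\alpha,\qquad0.$$
Since $V_j^+V_j^{+*}=A\mathcal GA^*$ and $v^+=A\mathcal Gv/\sqrt h$, the first two claims follow.

For the rest, consider at $X=X^u$ the matrix
$$\mathcal R=\begin{pmatrix}1-X\mathcal GX^*&X\mathcal G\\ \mathcal GX^*&-\mathcal G\end{pmatrix}.$$
Let $a$ refer to the first block, and let $b$ and $v$ refer to the second. Then $h=-\mathcal R_{vv}$, and the resolvent expansion gives
$$h^{[q]}_{ab}=(-1)^{q+1}\big(\mathcal R(\Omega\mathcal R)^q\big)_{vv},\qquad\Omega=xe_ae_b^*+\bar xe_be_a^*.$$
For flat $V$, Lemma 7 gives
$$\mathcal R_{aa}-(1-\alpha),\quad\mathcal R_{bb}+\frac\alpha{1-\alpha},\quad\mathcal R_{ab},\quad\mathcal R_{av},\quad\mathcal R_{bv}\quad\prec N^{-1/2}.$$
Call the last three entries and their conjugates off-diagonal. Testing against the constant vector shows that the sum of an off-diagonal entry over its index $a$ or $b$ is $\prec1$.

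Every $h^{[q]}_{ab}$ is $\prec1/N$, and this persists under the supremum in (8). Apply (8) with $p=5$ to $f_j$ and to $(f_i-g_i)(f_j-g_j)$. The remainder contributes $O_\prec(N^{-3/2})$. So do all chain-rule terms containing two or more Taylor coefficients. It remains to sum $h^{[3]}_{ab}$ and $h^{[4]}_{ab}$.

A monomial of $h^{[3]}_{ab}$ has four factors, in which each of $a,b$ occurs three times. If all four are off-diagonal, its sum is $\prec1$. Otherwise it contains, say, $\mathcal R_{bb}$. Then $b$ occurs in exactly one further factor, and the sum of these two factors' product over $b$ is $\prec1$. The other two factors are either both off-diagonal, or they are $\mathcal R_{aa}$ and $\mathcal R_{av}$, up to conjugation. In the latter case the double sum factorizes. Either way, $\sum_{a,b}h^{[3]}_{ab}\prec1$.

In $h^{[4]}_{ab}$, the monomials containing $\mathcal R_{ab}$ or $\mathcal R_{ba}$ sum to $O_\prec(N^{1/2})$. The others are
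$$-|x|^4\big(|\mathcal R_{av}|^2\mathcal R_{bb}^2\mathcal R_{aa}+|\mathcal R_{bv}|^2\mathcal R_{aa}^2\mathcal R_{bb}\big).$$
Up to $O_\prec(N^{-1/2})$, we have $\sum_a|\mathcal R_{av}|^2=(1-\alpha)^{-1}$ and $\sum_b|\mathcal R_{bv}|^2=(1-\alpha)^{-3}$. Hence
$$\sum_{a,b}h^{[4]}_{ab}=\frac{N\alpha}{1-\alpha}|x|^4+O_\prec(N^{1/2}).$$
Multiplying by $\partial f_j/\partial h=-\frac12(1-\alpha)+O_\prec(N^{-1/2})$ and integrating (8) gives the mean. For the product $(f_i-g_i)(f_j-g_j)$, the corresponding prefactors are $\prec N^{-1/2}$. So the covariance keeps its Gaussian value up to $O_\prec(N^{-3/2})$. ∎

*Proof of Proposition 6 in model (II).* All frames after the first are flat. Averaging over time and using Lemma 3 gives (1) for each $j\le(1-\delta/2)N$. This proves the claims about gaps. Changing the last factor to $G$ alters $\log\varrho_j$ by $O(N^{-1/2+\epsilon})$ in $L^p$, so it suffices to treat $Y_M$.

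Put $\chi_t=\mathbb E[f_j^{(t)}\mid\text{past}]-\gamma_j$. Then $\|\chi_1\|_p\le N^{-1/2+\epsilon}$, and $\|\chi_t\|_p\le N^{-3/2+\epsilon}$ for $t\ge2$. If $M\le N^{3/2}$, this gives $\|\sum_t\chi_t\|_p=o(\sqrt{M/N})$.

For larger $M$, cut time into blocks of length $\lceil N^{3/2}\rceil$. Each block sum is $O(N^\epsilon)$ in $L^p$. By Lemma 3 and the Markov property, at any time the conditional mean of the sum of all later $\chi_t$ is $O(\log N)$. So the Doob martingale of $\sum_t\chi_t$ along the blocks starts at $O(\log N)$ and has increments $O(N^\epsilon)$ in $L^p$. Burkholder's inequality gives
$$\Big\|\sum_t\chi_t\Big\|_p\le C_pN^\epsilon\sqrt{M/N^{3/2}}=o(\sqrt{M/N}).$$

The rest of $\log\varrho_j-M\gamma_j$ is a martingale. Its increments obey (4), and its conditional covariances are given by Lemma 8. Burkholder's inequality and the martingale central limit theorem finish the proof. ∎

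In both models, Proposition 6 and Lemma 3 give, for $j\in J$,
$$\log\sigma_j(Y)=M\gamma_k-(1+o(1))(j-k)\theta/2+O_\prec(1+\sqrt\theta).\tag{9}$$
Our parameters satisfy $L\theta\ge cN^{c_0}(1+\sqrt\theta)$. So, with overwhelming probability, singular values $L$ places apart in $J$ differ by a factor of at least $\exp(cN^{c_0})$.

## 7. The Last Factor and the Matrix Cauchy Law

Take $m=k-L$, $n=k+L$ and $\ell=2L\le1/\eta$. Let $E$ consist of the last $\ell$ columns of the $n\times n$ identity. Fix $r\ge\eta^3$ and $\beta>0$. For matrices $Z$ and $F$ of sizes $m\times n$ and $\ell\times n$, put
$$\mathcal C=\frac\eta N(Z^*Z+r)^{-1},\qquad T=(F^*/\beta,\ E).$$
Call $(Z,F)$ *regular* if
$$\|Z\|\le\frac1\eta,\qquad\frac\eta N\operatorname{Tr}(Z^*Z+\eta^3)^{-1}\ge2,\qquad|\operatorname{Tr}\mathcal C-1|+\|nT^*\mathcal CT-1\|\le\frac{\eta^{-C_0}}{\sqrt N}.\tag{10}$$
Here $C_0$ is a large absolute constant. We choose $c_0$ last, small enough that every quantity $\eta^{-C}N^{-1/2}$ below tends to zero.

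**Lemma 9.** *Let $(Z,F)$ be deterministic and regular, and let $H=\binom{Z+\sqrt\eta\,G}{F}$. Then $S(H)$ is within total variation distance $\eta^{-C}N^{-1/2}$ of $\beta\,\Gamma_1\Gamma_2^{-1}$, where $\Gamma_1,\Gamma_2$ are independent $\ell\times\ell$ standard Gaussian matrices.*

The use of an explicit null-vector density together with a determinant duality is inspired by [12].

*Proof.* If the columns of $x$ form a basis of the kernel of $Z+\sqrt\eta\,G$, then $S(H)=(Fx)(E^*x)^{-1}$. We compare this kernel with the span of a Gaussian matrix.

*Step 1: the law of the kernel.* Let $Q$ and $Q_\perp$ be orthonormal bases of the kernel and its complement. Parametrize an $m\times n$ matrix by its kernel and its restriction to the complement. The Jacobian is proportional to $|\det|^{2\ell}$ of this restriction. So the kernel has density proportional to
$$e^{-\operatorname{Tr}Q^*\mathcal C^{-1}Q}\,\mathcal D(Q),\qquad\mathcal D(Q)=\mathbb E|\det(ZQ_\perp+\sqrt\eta\,G)|^{2\ell},$$
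with respect to Haar measure on the Grassmannian. The Ginibre duality formula [21] states that
$$\mathcal D(Q)=\mathbb E\prod_{i=1}^\ell\det(Q_\perp^*Z^*ZQ_\perp+r_i),$$
where the $r_i$ are the eigenvalues of $\frac\eta N\Gamma^*\Gamma$ with $\Gamma$ of size $\ell\times\ell$. Thus $\mathcal D$ is proportional to the integral over $(0,\infty)^\ell$ of
$$\prod_{i<j}(r_i-r_j)^2\prod_iw(r_i),\qquad w(y)=e^{-Ny/\eta}\det(Q_\perp^*Z^*ZQ_\perp+y).$$
Write $\langle\cdot\rangle$ for the normalized average with this weight.

*Step 2: $\log\mathcal D$ is Lipschitz.* By (10) and interlacing, $w'\ge0$ on $(0,\eta^3]$. The function $\chi(y)=\sqrt y\,(1-y/\eta^3)_+$ satisfies $\chi'\ge\frac12y^{-1/2}-\frac32\eta^{-3/2}$. Integration by parts gives
$$\Big\langle\sum_i\chi'(r_i)+\sum_i\frac{\chi w'}w(r_i)+\sum_{i\ne j}\frac{\chi(r_i)-\chi(r_j)}{r_i-r_j}\Big\rangle=0.$$
Hence $\langle\sum_ir_i^{-1/2}\rangle\le3\ell^2\eta^{-3/2}$.

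By Jacobi's complementary minor identity, $w(y)$ depends on $Q$ only through the factor $\det(Q^*(Z^*Z+y)^{-1}Q)$. The logarithmic derivative of this factor in a direction $\dot Q$ is at most $2\ell(1+\|Z\|^2/y)^{1/2}\|\dot Q\|$ in modulus. Averaging shows that the Lipschitz constant and the oscillation of $\log\mathcal D$ are at most $\eta^{-C}$.

*Step 3: change of measure.* Let $x=\mathcal C^{1/2}\Gamma$ with $\Gamma$ of size $n\times\ell$. The span of $x$ has density proportional to $\det(Q^*\mathcal C^{-1}Q)^{-n}$. It therefore acquires the law of the kernel when $\Gamma$ is reweighted by
$$\Theta(\Gamma)=\frac{e^{-\Phi}\mathcal D}{\mathbb E\,e^{-\Phi}\mathcal D},\qquad\Phi=n\big(\operatorname{Tr}b^{-1}a-\ell-\log\det b^{-1}a\big)\ge0,$$
where $a=\Gamma^*\Gamma/n$ and $b=\Gamma^*\mathcal C\Gamma$.

We have $\|\mathcal C\|\le\eta^{-2}/N$. So by (10), with probability at least $\frac12$, both $a$ and $b$ are within $\eta^{-C}N^{-1/2}$ of the identity. On that event $\Phi\le\eta^{-C}$. Together with Step 2, this gives $\Theta\le\exp(\eta^{-C_1})$ everywhere, for an absolute $C_1\ge1$.

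*Step 4: resampling.* Let $\Pi$ project onto the $2\ell$-dimensional range of $\mathcal C^{1/2}T$. The matrix $(Fx)(E^*x)^{-1}$ is a function of $\Pi\Gamma$. Obtain $\Gamma'$ from $\Gamma$ by resampling $\Pi\Gamma$, and define $a',b',x'$ accordingly.

By Gaussian tail bounds and Bernstein's inequality, outside an event of probability $\exp(-2\eta^{-C_1})$,
$$\|a-1\|+\|b-1\|+\|x-x'\|\le\eta^{-C}N^{-1/2},\qquad\|a-a'\|+\|b-b'\|\le\eta^{-C}N^{-1}.$$
For the last bound, note that the cross terms involve only $\Pi\Gamma$ and $\Pi\mathcal C\Gamma$. These have $2\ell^2$ Gaussian coordinates each, with standard deviations at most $1$ and $\|\mathcal C\|$.

The gradient of $\Phi$ vanishes at $a=b=1$. Hence, outside the exceptional event, both $\Phi$ and $\log\mathcal D$ change by at most $\eta^{-C}N^{-1/2}$. Using the uniform bound on $\Theta$ for the exceptional event, we get
$$\mathbb E|\Theta(\Gamma)-\Theta(\Gamma')|\le\eta^{-C}N^{-1/2}.$$
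But $\Theta(\Gamma')$ has mean one and is independent of $\Pi\Gamma$. So the reweighting changes the law of $\Pi\Gamma$ by at most this amount.

Without reweighting, the columns of $\sqrt n\,T^*x$ are independent Gaussians with covariance $nT^*\mathcal CT$. By (10), their law is within $\eta^{-C}N^{-1/2}$ of the standard one. ∎

**Proposition 10.** *In either model, let $Y_{M-1}=V\Sigma W^*$ be a singular value decomposition. Conditionally on this decomposition, the total variation distance between the laws of $S(W^*A_MV)$ and $S(W^*\tilde AV)$ tends to zero in probability.*

*Proof.* For a factor written as $X+\sqrt\eta\,G$ with independent summands, let $Z$ be the top $m$ rows of $(W^*XV)_{[n]}$. Let $F$ be the bottom $\ell$ rows of $(W^*(X+\sqrt\eta\,G)V)_{[n]}$. The noise in the top rows is independent of $(Z,F)$. By Lemma 9, it suffices to show that $(Z,F)$ is regular with probability $1-o(1)$, with the same $r,\beta$ for both factors.

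*The reference factor.* Here $X$ can be taken bi-invariant. Its first $n$ columns are a Haar isometry times an independent matrix of norm at most $\|X\|$. Represent the isometry as $G_0(G_0^*G_0)^{-1/2}$, with $G_0$ an $N\times n$ Ginibre matrix. Then, with overwhelming probability, the singular values of $Z$ are at most $C$ times those of an $m\times n$ Ginibre matrix.

The quarter-circle law holds with a polynomial rate of convergence [22]. It follows that
$$\frac\eta N\,\mathbb E\operatorname{Tr}(Z^*Z+\eta^3)^{-1}\ge c\,\eta^{-1/2}.$$
So we can choose $r\ge\eta^3$ with $\mathbb E\operatorname{Tr}\mathcal C=1$. By invariance, $\mathbb E\,\mathcal C=1/n$ and $\mathbb E\,F\mathcal CE=0$, while $\mathbb E\,F\mathcal CF^*=\beta^2/n$ for some $\beta$. The Gaussian part of $F$ gives $\beta^2\ge\delta\eta$.

Now apply (3) with $p=\eta^{-5}$ to each scalar quantity in (10). For large $C_0$, the conditions (10) hold with a factor 2 to spare, outside an event of probability $\exp(-\eta^{-4})$.

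*Model (II).* We extract a Gaussian component by the reverse heat flow of [23]. Let $p=e^{-\mathcal V}$ and
$$p_q=\sum_{i<q}\frac{(-\eta\,\partial\bar\partial)^ip}{i!},\qquad\text{so that}\qquad\|e^{\eta\partial\bar\partial}p_q-p\|_{L^1}\le C_q\eta^q.$$
On $|x|\le\eta^{-1/4}$ we have $p_q/p=1+O(\eta^{1/2})$. Replace $p_q$ by $p$ outside this disc and normalize. This changes its mass and moments superpolynomially little. The resulting law obeys a uniform logarithmic Sobolev inequality, by Holley–Stroock.

For large fixed $q$ we may thus replace $A_M$ by $X+\sqrt\eta\,G$, at total variation cost $o(1)$. Here $X/\sqrt{1-\eta}$ satisfies the hypotheses of Lemma 7. Applied with $\Lambda=\eta^{-3}$, that lemma shows that the resolvent quantities in (10) are within $\eta^{-C}N^{-1/2}$ of their reference means. So $(Z,F)$ is regular with overwhelming probability.

*Model (I).* Now $X=UDU^*+\sqrt{s^2-\eta}\,G'$, with $G'$ an independent copy of $G$. If $V$ and $W$ were independent Haar frames, we would be in the reference case. We show that they are close enough to such frames.

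Write $Y_{M-1}=Y''A'Y'$, where each of $Y',Y''$ has at least $M/3$ factors. Take singular value decompositions $Y'=V'\Sigma'W'^*$ and $Y''=V''\Sigma''W''^*$ with uniformly random phases. By conjugation invariance, $V''$ and $W'$ are independent Haar unitaries.

By (2), with probability $1-o(1)$ we have an LU factorization $W''^*A'V'=\mathsf L_0\mathsf U_0$ in which both factors and their inverses are $O(N^C)$. Then
$$V''^*Y_{M-1}W'=\mathsf L\,\Sigma''\Sigma'\,\mathsf U,\qquad\mathsf L=\Sigma''\mathsf L_0\Sigma''^{-1},\quad\mathsf U=\Sigma'^{-1}\mathsf U_0\Sigma'.$$
These conjugations shrink triangular entries, so $\mathsf L^{\pm1}$ and $\mathsf U^{\pm1}$ are also $O(N^C)$. In particular, the entries of $\Sigma$ and $\Sigma''\Sigma'$ agree up to factors $N^C$.

Put $P=V''^*V$. Then $\mathsf L^{-1}P=\Sigma''\Sigma'\,(\mathsf UW'^*W)\,\Sigma^{-1}$. Consequently the $(i,j)$ entries of $(\mathsf L^{-1}P)^{\pm1}$ are at most $N^C\sigma_i''/\sigma_j''$: use this formula for $i>j$ and the norm bound for $i\le j$. The same holds for $\mathsf L^{\pm1}$, and hence for $P^{\pm1}$. Since $P$ is unitary,
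$$|P_{ij}|\le N^C\min(\sigma_i''/\sigma_j'',\ \sigma_j''/\sigma_i'').$$

Let $\mathsf d$ be the diagonal matrix equal to $1,2,3$ on our three blocks. By (9) for $Y''$, the matrix $P\mathsf dP^*$ is superpolynomially close to one of the form $1\oplus *\oplus3$, with middle block indexed by $(k-2L,k+2L]$. Diagonalize that block in increasing order by $O\in U(4L)$. Then $O^*P$ almost commutes with $\mathsf d$.

So, up to a superpolynomially small error, $V$ equals $V''O$ times a unitary preserving the three blocks. Taking adjoints gives the same statement for $W$ and $W'O'$, with some $O'\in U(4L)$. Unitaries preserving the blocks do not affect (10).

For each fixed pair $(O,O')$, the frames $V''O$ and $W'O'$ are independent Haar unitaries, independent of $A_M$. So $(Z,F)$ has the reference law. An $N^{-1}$-net of $U(4L)^2$ has at most $\exp(\eta^{-3})$ points, and each fails with probability at most $\exp(-\eta^{-4})$. When $\|X\|,\|G\|\le C$, the quantities in (10) are $\eta^{-C}$-Lipschitz in the frames. Hence regularity holds for all $O,O'$ at once, and so for $V,W$. ∎

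## 8. From Lyapunov to Stability Exponents

We can now prove Theorem 2. The estimate $\theta\asymp M/N$ and formula (1) were obtained in Sections 5 and 6.

*Reduction to the reference product.* Let $\varphi$ be Lipschitz and compactly supported in the rescaled coordinates of the theorem. It is $O(N^{c_0})$-Lipschitz in $\log z$. By (9) for $Y_{M-1}$, its support lies in the annulus of Lemma 5 with overwhelming probability. Apply that lemma to both $Y_M$ and $\tilde Y$, conditionally on $Y_{M-1}$, and then use Proposition 10. The sums $\sum_i\varphi(\lambda_i)$ for the two products can be coupled so that their difference tends to zero in probability. It therefore suffices to treat $\tilde Y$.

Let $V$ be an independent Haar frame. The matrix $V^*\tilde YV$ has a bi-invariant density, so (5) holds with $\varrho_j=\varrho_j(\tilde YV)$. Put $x_j=(\log\varrho_j-M\gamma_k)/\sqrt\theta$. By Proposition 6,
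$$x_j=y_j-(1+o(1))(j-k)\sqrt\theta/2,\qquad j\in J.$$
By Lemma 3, (9) and the ordering of the singular values, no $x_j$ with $j\notin J$ lies in a given compact set, with overwhelming probability. Hence, for all $j$ and every fixed $R$ and $p$,
$$\mathbb P(|x_j|\le R)\le C_{p,R}\big((1+\sqrt\theta\,|j-k|)^{-p}+N^{-p}\big).\tag{11}$$

*Bounded $\theta$.* Put $\varepsilon=\sqrt\theta$ in case 1 and $\varepsilon=1$ in case 2. Write $\lambda=z_0e^{\sqrt\theta x+i\varepsilon y}$. For $\varphi_a$ take the periodization in $y$ of $u_a(x)w_a(y)$, where $u_a\in C_c(\mathbb R)$. Choose $w_a$ to be a Schwartz function whose transform $\hat w_a(p)=\frac1{2\pi}\int w_a(y)e^{ipy}dy$ has compact support. Then
$$\hat\varphi_a(\varrho_j,d)=z_0^d\;\varepsilon\,\hat w_a(\varepsilon d)\,u_a(x_j)\,e^{d\sqrt\theta x_j}.$$
The powers of $z_0$ cancel in the determinant in (5). On the support of $\hat w_a$, the quantity $d\sqrt\theta$ is bounded. So each determinant is $\varepsilon^q$ times a function of $(x_{j_a})_a$, and these functions are uniformly bounded, equicontinuous and supported in one compact set.

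By (11), the tuples with $\sqrt\theta\max_a|j_a-k|>R$ contribute arbitrarily little when $R$ is large. There are $O_R(\varepsilon^{-q})$ other tuples, and the central limit theorem of Proposition 6 is uniform over them. We may therefore replace the $x_j$ by independent $\mathcal N(-(j-k)\sqrt\theta/2,\frac14)$ variables, at total cost $o(1)$. By the example in Section 3, the result is the correlation integral of $\mathcal P_\theta$.

In case 2, the kernel of $\mathcal P_\theta$ is continuous in $\theta$. In case 1, its rescaling is a bounded Riemann sum converging to
$$\frac1{\sqrt{2\pi^3}}\int_{\mathbb R}e^{-(x+p/2)^2-(x'+p/2)^2-ip(y-y')}\,dp=\frac1\pi\,e^{z\bar z'-|z|^2/2-|z'|^2/2}\,e^{i(xy-x'y')},$$
where $z=x+iy$ and $z'=x'+iy'$. The final phase does not affect correlation functions.

These test functions suffice. Weight the correlation measures by nonnegative products $\prod_au_aw_a$, which can be chosen positive on any given compact set. Our class is closed under multiplication by characters, so the Fourier transforms of the weighted measures converge. Lévy's theorem then gives vague convergence of all correlation measures. The limiting determinantal processes are determined by their correlations, so the point processes converge.

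*Large $\theta$.* For $q=1$, the right side of (5) is $\sum_j\mathbb E\hat\varphi(\varrho_j,0)$. By (11), only $j=k$ survives. So the intensity tends to the product of $\mathcal N(0,\frac14)$ and the uniform law.

For $q=2$ and radial test functions, the matrix in (5) is diagonal, and (11) shows that the sum tends to zero. The limit therefore has at most one point. Its intensity has mass one, so it has exactly one. ∎

## 9. Summary

With one smooth, polynomially bounded factor, the real parts of the stability exponents agree with the finite-time Lyapunov exponents up to $O(M^{-1}\log N)$ with high probability, provided the smoothness constant is polynomial in $N$. In models (I) and (II), two neighbouring Lyapunov exponents determine the entire limiting local law of the complex eigenvalues. The transition found by Liu and Wang is thus universal in these classes. For the complex model of [1] with a fixed step size, the late-time ring is rotationally symmetric even at the scale of single eigenvalues.

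Theorem 2 is restricted to the bulk, to $M\ge N^{1-c_0}$ with $c_0$ not optimized, and to factors with a smooth complex density. It does not cover the edges of the ring, shorter products, or real, discrete or Hermitian factors.
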